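# Capacity and Buffer Gain of Half-Duplex Cognitive Relay Meshes: A Phase Transition with Exact Exponents on the Triangular Lattice

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine what relay buffers are worth to a secondary system whose coverage spans many small, bursty primary systems. Half-duplex relays with buffers of $L$ packets occupy hexagonal cells. Each cell contains a fixed number of independent Markov primary users with correlation time $\tau$, and is free with probability $p$. For long packets, with coding allowed at the relays, we find up to constant factors the capacity between two distant terminals and the capacity per unit width across a large region. The constants are uniform in $L$, in $\tau$, and in $p$ bounded away from 0 and 1. For fixed $p$ and $L\le\tau$, both capacities are $\Theta(1)$ if $p>1/2$ and $\Theta(L/\tau)$ if $p<1/2$. At $p=1/2$ they are $(L/\tau)^{5/127+o(1)}$ and $(L/\tau)^{48/127+o(1)}$, respectively, as $L/\tau\to0$. The upper bounds hold even if future primary activity is known. The lower bounds are attained by a fixed time-division schedule with random linear coding.

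## I. INTRODUCTION

A secondary user (SU) that transmits over a long distance is easily blocked by one of the many small primary users (PUs) in its range. Chen, Lau, Zhang and Qiu [1] identified two benefits of relaying in this setting. Shorter hops meet fewer PUs, which gives a *path-loss gain*. Relay storage lets different hops use different spectrum holes, which gives a *buffer gain*. Their motivation was the spatial-temporal burstiness of the PUs. Their analysis, however, has one relay and blockage that is independent across slots, and the buffer improves their throughput by a factor below two. It leaves open how much a buffer is worth when there are many relays and the bursts are long.

Later work optimized the two-hop link [2], [3]. Scaling laws for large cognitive networks [4] do not track the buffer size. Percolation arguments have revealed phase transitions in delay [5], [6] and in buffer occupancy [7] for networks with intermittent links. Haeupler, Kim and Médard [8] showed that finite-memory network coding attains the minimum cut of a time-expanded graph, and noted that evaluating this cut remains open in many settings. For a *static* random network, the near-critical maximum flow was related to the correlation length by Chayes and Chayes [9]. For a *dynamic* critical network, the closest transport result we know concerns a single random walker. Its diffusion constant is at most $\tau^{-5/132+o(1)}$ [10], and no matching lower bound is given there.

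In this paper, we evaluate the capacity of a triangular relay mesh up to constants, jointly in the buffer size, the burst length and the availability $p$. We assume long packets and allow coding. The answer is governed by the scale at which a cluster of unblocked relays stores as many packets as one link can carry during the cluster's lifetime. The converse uses a moving cut that relabels few relays when clusters merge or split. The achievability proof treats whole clusters as buffers, joined by single relays that are free at different times. Known near-critical estimates [11]–[16] and the coding theorem of [8] are used as tools. To our knowledge, the resulting law and the exponents $5/127$ and $48/127$ are new.

## II. SYSTEM MODEL

### A. Assumptions for SU Transmission

There is one station at each site of the triangular lattice, that is, one per hexagonal cell. We represent the lattice as $\mathbb Z^2$, with $v$ adjacent to $v\pm(1,0)$, $v\pm(0,1)$ and $v\pm(1,-1)$. Distances use the maximum norm. Let $x(v)$ be the first coordinate of $v$, let $B_s(v)$ be the box of radius $s$ around $v$, and put $B_s=B_s(0)$.

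In one slot, a link carries one packet of $M$ bits between adjacent stations. Fading is not modeled. Each station takes part in at most one transmission per slot. Further interference constraints are allowed, provided that some conflict-free periodic schedule offers every directed link once in any $\chi$ consecutive slots, called a *frame*. Under the half-duplex constraint alone, $\chi=12$ suffices. A relay keeps at most $L\ge1$ packets from one slot to the next.

### B. Assumptions for PU Distribution and Activities

Each cell contains $N$ PUs, whose states are independent stationary Markov chains. In every slot a PU redraws its state with probability $1/\tau$, where $\tau\ge1$ is an integer. A redrawn PU is idle with probability $\pi_0$. Put $\omega_t(v)=1$ if all PUs of cell $v$ are idle in slot $t$, and then call $v$ *free* or *open*. A link is *usable* when both ends are free.

Thus $\omega_t$ is site percolation with parameter $p=\pi_0^N$, the availability formula of [1]. We assume $p\in[p_0,1-p_0]$ for a fixed $p_0>0$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$, $O(\cdot)$ and $c$ depend only on $N,p_0,\chi$.

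A cell changes state only if a PU is redrawn. A free cell becomes blocked if one given PU turns active. Together with stationarity, this gives, for $1\le t\le\tau$,

$$\Pr\{\omega_0(v)\ne\omega_1(v)\}\le \frac N\tau,\qquad \Pr\{\omega_0(v)>\omega_t(v)\}=\Pr\{\omega_0(v)<\omega_t(v)\}\ge \frac{c_0t}{\tau}. \tag{1}$$

Also, given any history up to slot 0,

$$\Pr\{v\text{ is free in slots }\tau+1,\dots,(\chi+1)\tau\}\ge\big((1-e^{-1})\pi_0^{\chi+1}\big)^N\ge c_1 . \tag{2}$$

### C. Probability of Connection over a Distance

At parameter $1/2$, let $\alpha_1(s,t)$ be the probability that an open path crosses the annulus $B_t\setminus B_s$. Let $\alpha_4(s,t)$ be the probability of four crossings, alternately open and closed. Such crossings are called *arms*. Set $\alpha_j(s,t)=1$ for $t\le s$, put $\alpha_j(t)=\alpha_j(1,t)$, and define

$$\varepsilon(s)=\frac1{s^2\alpha_4(s)},\qquad \xi(q)=\min\{s\in\mathbb N:\varepsilon(s)\le|q-\tfrac12|\},$$

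with $\xi(1/2)=\infty$. By Kesten's relation [12], $\xi(q)$ is comparable to the usual correlation length. The following facts come from [11]–[15] and are collected in [16, Sec. 2].

*Property 1:* Fix $K$, and let all percolation parameters lie in a fixed compact subset of $(0,1)$. Constants may depend on these choices.

- **(P1)** For $1\le s\le t\le u$, we have $\alpha_j(s,u)\asymp\alpha_j(s,t)\alpha_j(t,u)$. Let $\zeta_1=5/48$ and $\zeta_4=5/4$. For each $\kappa>0$, with constants depending on $\kappa$,
$$(s/t)^{\zeta_j+\kappa}\lesssim\alpha_j(s,t)\lesssim(s/t)^{\zeta_j-\kappa}.$$
- **(P2)** Suppose $|q-1/2|\le K\varepsilon(s)$. On scales up to $Ks$, arm probabilities at $q$ are comparable to those at $1/2$. Rectangles of bounded aspect ratio on these scales have open crossings with probability bounded below, and likewise closed crossings.
- **(P3)** For $q<1/2$, an open path from $B_{\xi(q)}$ reaches distance $s$ with probability $\lesssim e^{-cs/\xi(q)}$. For $q>1/2$ the same holds for closed paths, and the origin is in an infinite open cluster with probability $\asymp\alpha_1(\xi(q))$.
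- **(P4)** Let $\omega^-\subset\omega^+$ be configurations, i.i.d. across sites, with parameters within $K\varepsilon(s)$ of $1/2$. *Mixed arms* are two $\omega^+$-open arms alternating with two $\omega^-$-closed arms. For $t\le u\le Ks$, mixed arms cross $B_u\setminus B_t$ with probability $\lesssim\alpha_4(t,u)$. See [11, Lemma 8.4] and [16, (2.10)].

We also use the FKG and BK inequalities [17]. Since $\zeta_1+\zeta_4<2$, (P1) implies

$$\sum_{v\in B_s}f(\|v\|)\lesssim s^2f(s)\qquad\text{for } f=\alpha_1,\ \alpha_1^2,\ \alpha_4,\ \alpha_1\alpha_4 . \tag{3}$$

The results are expressed through

$$\ell=\min\{s\in\mathbb N:Ls^2\alpha_1(s)\ge\tau\varepsilon(s)\},\qquad r=\min\{\xi(p),\ell\},$$

$$V=r^2\alpha_1(r),\qquad\varepsilon=\varepsilon(r),\qquad h=\frac{LV}{\tau\varepsilon},\qquad g=\begin{cases}1,&p\ge1/2,\\ \min\{1,h\},&p<1/2.\end{cases} \tag{4}$$

If $L\ge\tau$, then $r=g=1$. If $L\le\tau$, the minimality of $\xi(p)$ and $\ell$ gives

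$$|p-\tfrac12|\lesssim\varepsilon,\qquad h\lesssim1,\qquad \tau\varepsilon\gtrsim V\gtrsim1,\qquad\text{and } h\ge1\text{ if }r=\ell. \tag{5}$$

*Remark 1:* Informally, a cluster of radius $r$ has about $V$ relays and keeps its large-scale shape for about $\tau\varepsilon$ slots. The ratio $h$ compares its storage with what one link can deliver in that time.

## III. PROTOCOL DESCRIPTIONS

**General Protocols:** A protocol uses finitely many stations, and buffers start empty. Stations may transmit and store arbitrary functions of what they hold and receive. These functions, and the choice of active links, may depend on shared randomness and on all past and future PU states. The choice of active links may not depend on the message.

**Coded Buffered Decode-and-Forward (CBDF) Protocol:** Packets are vectors over a finite field, and links are offered by the fixed periodic schedule. When an offered link is usable, its transmitter sends a random linear combination of its stored packets. After each slot, a relay replaces its contents by $L$ random linear combinations of these packets and the packet received, if any. Coefficients travel in the header. This is the recombinator of [8], and it needs only local sensing.

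The case $L=1$ is the coded counterpart of the one-packet relay in [1]. If $L=\infty$, we use only $\tau$ buffer places.

## IV. ANALYSIS OF CAPACITY

### A. Capacity Definitions and Two Reductions

A rate $\lambda$, in packets per slot, is *achievable* if a sequence of protocols of duration $T\to\infty$ conveys $\lambda TM$ bits with vanishing error probability. The packet length $M$ may grow along the sequence. The supremum of achievable rates is the *capacity*, which takes the place of the stability threshold in [1]. Terminal stations have unlimited memory but are subject to blockage. We consider two layouts.

**Single Pair:** The SU transmitter is at $0$, the SU receiver is at $D$, and all other sites are relays. The capacity is $\lambda^*(D)$.

**Wide Region:** The stations occupy $\{0,\dots,n+1\}\times\{1,\dots,n\}$. Column $0$ is wired to the transmitter and column $n+1$ to the receiver. The capacity is $n\phi^*(n)$.

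*Lemma 1:* Let $S_t$ be random sets, independent of the message, that contain the transmitter's stations and none of the receiver's. Let $e_t$ count the usable links leaving $S_t$ in slot $t$. The capacity is at most

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[e_t+L\,|S_t\setminus S_{t+1}|\big].$$

*Proof:* Condition on the PU states and all auxiliary randomness. For each $t$, list the packets sent out of $S_t$ in slot $t$, and the contents of the relays in $S_t\setminus S_{t+1}$ at the end of that slot. By induction on $t$, the list determines everything held outside $S_t$, and hence the receiver's estimate. Its conditional entropy is at most $M$ times its expected length. Fano's inequality gives the claim. ∎

A *fluid schedule* assigns an amount in $[0,1]$ to every offered usable link in every slot, possibly using future PU states. The *level* of a relay is its cumulative inflow minus its cumulative outflow, and must stay in $[-L/2,L/2]$. The *value* is the net amount leaving the transmitter.

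*Lemma 2:* Fix a finite set of stations and a finite $L$. If, with probability tending to one, there is a fluid schedule of duration $T$ and value at least $\lambda T$, then CBDF achieves every rate below $\lambda$.

*Proof:* Form the acyclic graph with a unit arc $(u,t)\to(v,t)$ for each offered usable link, and $L$ unit arcs $(v,t)\to(v,t+1)$ for each relay. Merge all copies of the transmitter's stations, and likewise the receiver's. Send the level plus $L/2$ along the storage arcs. Flow is then conserved at the relays, except for an imbalance of at most $L$ at their first and last copies. Every cut therefore has capacity at least $\lambda T-o(T)$.

CBDF is a random linear code on this graph. Over a sufficiently large field, such a code delivers any number of source packets up to the minimum cut, with probability arbitrarily close to one ([18] and [8, Thm. IV.7]). The header becomes negligible as $M\to\infty$. ∎

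### B. Upper Bounds for General Protocols

The half-duplex constraint gives $\lambda^*,\phi^*\le1$, which suffices when $L\ge\tau$. Let $L<\tau$, and distinguish two cases.

- **Case A:** $p<1/2$ and $r=\xi(p)$. Here $g\asymp h$.
- **Case B:** all other parameters. Here $g=1$, and the trivial bound lets us assume that $r$ is large.

We first measure the effect of switching one cell. In percolation with parameter $p$, declare the origin open and let $\mathcal C$ be its cluster. Let $\mathcal A$ be a component of $\mathcal C\setminus\{0\}$ that reaches farthest from the origin, or the empty set if there is none. Put $W=|\mathcal C\setminus\mathcal A|$. Let $\Omega$ be the sure event in Case A, and the event $\{\operatorname{diam}\mathcal C<r\}$ in Case B.

*Lemma 3:*

$$\mathbb E[W\operatorname{diam}\mathcal C;\Omega]\lesssim \frac{r\alpha_1(r)}{\varepsilon},\qquad \mathbb E[W|\mathcal C|;\Omega]\lesssim \frac{V\alpha_1(r)}{\varepsilon}.$$

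*Proof:* Fix sites $u,v$, and put $d=\min\{\|u\|,r\}$ and $d'=\min\{\|v\|,\|v-u\|,r\}$. Suppose that $u\in\mathcal C\setminus\mathcal A$ and $v\in\mathcal C$. If $u\ne0$, two distinct components of $\mathcal C\setminus\{0\}$ reach distance $\|u\|$. Hence there are four alternating arms from $0$ to distance $d/3$. There are also open arms from $u$ to distance $d/3$ and from $v$ to distance $d'/3$.

For $z\in\{0,u\}$, drop from the arm event around $z$ the radii between $\frac23\|v-z\|$ and $\frac43\|v-z\|$. This costs a constant factor by (P1) and (P2), and the three events now depend on disjoint sets.

Suppose in Case A that also $\operatorname{diam}\mathcal C\ge jr$ with $j$ large. Then an open path of diameter $\gtrsim jr$ starts next to one of $B_r(0),B_r(u),B_r(v)$ and avoids all three boxes. This event is independent of the arm events, and has probability $\lesssim e^{-cj}$ by (P3). Thus, in both cases and for all integers $j\ge0$,

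$$\Pr\{u\in\mathcal C\setminus\mathcal A,\ v\in\mathcal C,\ \operatorname{diam}\mathcal C\ge jr,\ \Omega\}\lesssim e^{-cj}\alpha_4(d)\alpha_1(d)\alpha_1(d').$$

On $\{jr\le\operatorname{diam}\mathcal C<(j+1)r\}$, only $u,v\in B_{(j+1)r}$ contribute. By (3), the sum of $\alpha_1(d')$ over $v$ is $\lesssim(j+1)^2V$. The sum of $\alpha_4(d)\alpha_1(d)$ over $u$ is $\lesssim(j+1)^2\alpha_1(r)/\varepsilon$. Summing over $j$ proves the second bound. For the first, take $v=0$ and use the weight $(j+1)r$. ∎

Let $\mathcal C_t(v)$ be the cluster of $v$ in $\omega_t$. Give every site an independent uniform mark, fixed in time. Let the *root* $\rho_t(v)$ be the site of $\mathcal C_t(v)\cup\{v\}$ with the smallest mark. As in min-wise hashing [19], the root rarely changes when a small piece joins or leaves the cluster.

Let $\Omega_t(v)$ be the sure event in Case A. In Case B, let it be the event that the cluster of $v$ in $\omega_t\cup\omega_{t+1}$ has diameter below $r$.

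*Lemma 4:*

$$L\,\mathbb E\big[\|\rho_{t+1}(v)-\rho_t(v)\|;\Omega_t(v)\big]\lesssim h/r, \tag{6}$$

$$L\,\mathbb E\big[|\mathcal C_t(v)\setminus\mathcal C_{t+1}(v)|;\Omega_t(v)\big]\lesssim h\,\alpha_1(r). \tag{7}$$

*Proof:* Turn $\omega_t$ into $\omega_{t+1}$ one site at a time, in a fixed order. Each site changes with probability at most $N/\tau$, independently of the current states of the others, which are i.i.d. with parameter $p$. On $\Omega_t(v)$, the cluster of $v$ stabilizes after finitely many steps. In Case B its diameter stays below $r$ throughout. By the triangle inequality and translation invariance, each expectation is at most $N/\tau$ times the expected effect of switching the origin, summed over all $v$ and restricted to $\Omega$.

The root of $\mathcal A$ changes only if the smallest mark of $\mathcal C$ lies outside $\mathcal A$. Given $\mathcal C$, the expected number of sites whose root changes is therefore at most $W+|\mathcal A|W/|\mathcal C|\le2W$. Each root moves by at most $\operatorname{diam}\mathcal C$. Also, closing the origin disconnects at most $2W|\mathcal C|$ ordered pairs of sites. Lemma 3 and $h=LV/(\tau\varepsilon)$ give (6) and (7). ∎

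In Case B, divide time into windows of $\lceil\tau\varepsilon\rceil$ slots. Following an idea used in [10], let $\bar\omega$ consist of the sites that are free at some time in the window or in the slot just after it. By (1) and (5), its parameter is $1/2+O(\varepsilon)$. Call a site *large* in the window if its $\bar\omega$-cluster has diameter at least $r$. This has probability $\lesssim\alpha_1(r)$ by (P2). If $v$ is not large, then $\Omega_t(v)$ holds throughout the window.

**Single Pair:** In Case A, take $S_t=(\{0\}\cup\mathcal C_t(0))\setminus\{D\}$. Then $\mathbb Ee_t\le6\Pr\{D\in\mathcal C_t(0)\}$, which vanishes as $\|D\|\to\infty$. By (7), the storage term is $\lesssim h\alpha_1(r)$.

In Case B, let $\|D\|>r$. Take $S_t=\{0\}$ in windows where $0$ is large, and $S_t=\{0\}\cup\mathcal C_t(0)$ otherwise. Then $\mathbb Ee_t\lesssim\alpha_1(r)$, and (7) bounds the storage term inside a window. At the end of a window, that term is at most

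$$L\,\mathbb E[|\mathcal C_t(0)|;\operatorname{diam}\mathcal C_t(0)<r]\lesssim L\sum_{v\in B_r}\alpha_1(\|v\|)^2\lesssim LV\alpha_1(r).$$

This contributes $O(h\alpha_1(r))$ per slot. In both cases, Lemma 1 gives $\lambda^*(D)\lesssim g\alpha_1(r)$ for distant $D$.

**Wide Region:** We assign a number $y_t(v)$ to each relay, with $\mathbb E|y_t(v)-x(v)|\lesssim r$, and put $y_t=x$ on the terminal columns. Take $S_t=\{v:y_t(v)<\theta\}$, with $\theta$ uniform on $(0,n+1)$. By Lemma 1, $n(n+1)\phi^*(n)$ is at most the upper time average of

$$\mathbb E\sum_{uv\text{ usable}}|y_t(u)-y_t(v)|+L\,\mathbb E\sum_v|y_{t+1}(v)-y_t(v)|. \tag{8}$$

Links touching the terminal columns contribute $O(nr)$, which is negligible as $n\to\infty$.

In Case A, put $y_t(v)=x(\rho_t(v))$. The other links contribute nothing, and the second term is $\lesssim n^2h/r$ by (6).

In Case B, tile the plane by squares of side $r$. For each window and tile, delete a smallest set of sites that meets every $\bar\omega$-open path from the tile to distance $r$ from it. By Menger's theorem, the size of this set is the maximum number of disjoint such paths. By (P2) and the BK inequality, its mean is bounded. The remaining $\bar\omega$-clusters have diameter at most $3r$. Now define $y_t(v)$ as follows.

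- If $v$ is large and not deleted, it is the smallest first coordinate in the remaining cluster of $v$.
- If $v$ is large and deleted, it is $x(v)$.
- If $v$ is not large, it is $x(\rho_t(v))$.

Always $|y_t-x|\le3r$. The ends of a usable link are both large or both not large, so their values differ only if an end is deleted. The first term of (8) is therefore $\lesssim r\cdot n^2/r^2$.

Inside a window, only sites that are not large change value, and (6) applies to them. It also applies at a change of window to sites that are large in neither window. The other sites cost $O(Lr\alpha_1(r))$ per site and window in expectation, which is $O(h/r)$ per slot. Hence (8) averages to $O(n^2/r)$. We have proved the following.

*Theorem 1:* In the model of Section II, for all sufficiently large $\|D\|$ and $n$ (depending on the parameters),

$$\lambda^*(D)\lesssim g\,\alpha_1(r),\qquad \phi^*(n)\lesssim g/r .$$

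### C. Clusters as Buffers

Let $\omega^-\subset\omega^+$ be i.i.d. across sites, with parameters satisfying

$$\varepsilon\le\tfrac12-p^-\le K\varepsilon,\qquad \varepsilon\le p^+-\tfrac12\le K\varepsilon . \tag{9}$$

Constants in this subsection may depend on $K$. Put $R=kr$ for an integer $k\ge2$.

A *tank* is an $\omega^-$-cluster of diameter at most $R$ with at least $\delta V$ sites. A *bridge* is a site of $\omega^+\setminus\omega^-$. Let $H$ consist of the links inside tanks and the links between a tank and a bridge. Since $\omega^-$ is subcritical, long paths must use bridges. We show that they never need to use a small cluster between two bridges.

*Lemma 5:* For all $k\ge2$ and $\eta,\beta\in(0,1)$, there is $\delta>0$ such that, for large $r$, the following holds with probability at least $1-\beta$. Every $\omega^-$-cluster that meets $B_{5R}$ and has diameter at least $\eta r$ has at least $\delta V$ sites.

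*Proof:* Put $s=\lfloor\eta r/5\rfloor$. Such a cluster crosses, in the short direction, one of $O(k/\eta)$ fixed rectangles of size $s\times12R$ or $12R\times s$. By symmetry, it suffices to treat left-right crossings of one rectangle $Q$ of width $s$.

We use Kesten's exploration [12]. Let $\gamma_1$ be the lowest open crossing, $\gamma_2$ the lowest one strictly above $\gamma_1$, and so on. Every open crossing meets one of these. Their number has a geometric tail, uniformly in $r$, by (P2) and BK. It is thus enough to show that, given $\gamma_1,\dots,\gamma_i$, the cluster of $\gamma_i$ has at least $\delta V$ sites with probability arbitrarily close to one.

The conditioning affects only the sites of $Q$ on or below $\gamma_i$. Resample these to obtain an auxiliary i.i.d. configuration. Let $z$ be the right endpoint of $\gamma_i$. For $u\le s/6$, put $w=z+(4u,0)$. Let $F_u$ be the event that, in the auxiliary configuration,

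1. the four rectangles of size $10u\times2u$ or $2u\times10u$ that form the square ring between radii $3u$ and $5u$ around $z$ are crossed lengthwise;
2. $B_{2u}(w)\setminus B_u(w)$ contains an open circuit around $w$;
3. at least $cu^2\alpha_1(u)$ sites of $B_u(w)$ are connected to the boundary of $B_{2u}(w)$.

The count in item 3 has mean $\asymp u^2\alpha_1(u)$. Two sites at distance $d$ are both counted with probability $\lesssim\alpha_1(d)^2\alpha_1(d,u)\asymp\alpha_1(d)\alpha_1(u)$. By (3), the second moment is $\lesssim(u^2\alpha_1(u))^2$. The Paley–Zygmund inequality, (P2) and FKG give $\Pr(F_u)\ge c$.

On $F_u$, the counted sites are joined through the circuit to the right side of the ring, using only sites to the right of $Q$. Follow the ring crossings from there through the top and the left side, and then along the bottom until the column of $z$ is reached. This path enters the vertical strip containing $Q$ only above $z$, and it ends below $z$. It therefore meets $\gamma_i$, and does so before any other resampled site. Hence the counted sites belong to the true cluster of $\gamma_i$.

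Let $u$ range over the $J$ largest powers of 4 not exceeding $s/6$. These events depend on disjoint annuli, so one of them occurs with probability at least $1-(1-c)^J$. For fixed $J$ and $\eta$, each such $u^2\alpha_1(u)$ is at least a constant times $V$. ∎

*Lemma 6:* For every $\beta>0$ there are $k$ and $\delta$ such that, for large $r$, the graph $H$ crosses $[0,3R]\times[0,R]$ lengthwise with probability at least $1-\beta$.

*Proof:* The argument is in the spirit of the stability results of [11]. Call two bridges $z,z'\in B_{5R}$ at distance $d\in[1,\eta r]$ a *close pair* if mixed arms run from each of them to distance $d/3$, and around $z$ from radius $2d$ to radius $r$. For $\eta<1/4$, independence, (P4), (P1) and (3) bound the expected number of close pairs by a constant times

$$R^2\varepsilon^2\sum_{d\le\eta r}d\,\alpha_4(d)^2\alpha_4(d,r)\lesssim R^2\varepsilon^2\alpha_4(r)(\eta r)^2\alpha_4(\eta r)=k^2\frac{\varepsilon(r)}{\varepsilon(\eta r)}\lesssim k^2\eta^{1/2}.$$

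Choose $k$ by (P3), then $\eta$ by this estimate, and then $\delta$ by Lemma 5. We can thus ensure that the following all hold with probability at least $1-\beta$.

- **(a)** $\omega^+$ has a lengthwise crossing $\gamma$ of $[-R,4R]\times[2R/5,3R/5]$.
- **(b)** Every $\omega^-$-cluster meeting $B_{5R}$ has diameter at most $R/10$.
- **(c)** There is no close pair.
- **(d)** Every cluster in (b) of diameter at least $\eta r/2$ is a tank.

Let $S$ be an inclusion-minimal set of bridges of $\gamma$ such that $\omega^-\cup S$ connects the endpoints of $\gamma$. Let $\gamma'$ be a self-avoiding path that makes this connection. Each maximal bridge-free stretch of $\gamma'$ contains or neighbors a site of $\gamma$. By (b), $\gamma'$ stays within $R/10+1$ of $\gamma$, and so between heights $0$ and $R$.

Let $z$ be a bridge of $\gamma'$ with $-R/2\le x(z)\le7R/2$. By minimality, the two halves of $\gamma'$ lie in different clusters of $(\omega^-\cup S)\setminus\{z\}$. Both reach distance $R/2\ge r$ from $z$, so $z$ has mixed arms to distance $r$. By (c), any two such bridges are more than $\eta r$ apart. In particular, they are not adjacent.

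By (b), any maximal bridge-free stretch meeting $\{0\le x\le3R\}$ is flanked by two such bridges. Its diameter is at least $\eta r-2\ge\eta r/2$, so by (d) it lies in a tank. The part of $\gamma'$ in $\{0\le x\le3R\}$ therefore lies in $H$, and it contains the required crossing. ∎

### D. Capacity Analysis for the CBDF Protocol

We may assume $L\le\tau$, since a fluid schedule remains valid with larger buffers.

**General Case:** Call a translation-invariant random subgraph $H$ an *$R$-net* if the following holds. Each $3R\times R$ or $R\times3R$ rectangle is crossed lengthwise with probability at least $1-\beta$, and this event depends only on cells within distance $2R$ of the rectangle.

Tile the plane by squares of side $R$. Call a square *good* if the four such rectangles that end in it are crossed. By planarity, the crossings of adjacent good squares are connected in $H$. For small $\beta$, good squares dominate independent site percolation of density as close to one as desired [20]. We fix a universal $\beta$ for which the standard properties of such percolation [17] give the following.

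- **(G1)** With probability at least $1/2$, a given square is crossed by an infinite component of $H$.
- **(G2)** Almost surely, $H$ has a circuit around every box.
- **(G3)** With probability tending to one as $n\to\infty$, $H$ has $\gtrsim n/R$ paths from $\{x\le0\}$ to $\{x\ge n+1\}$ between heights $n/5$ and $4n/5$. Every site is within distance $2R$ of only $O(1)$ of them.

The paths in (G3) follow disjoint crossings of good squares, like the highways of [21].

*Lemma 7:* There are a window length $T_w$, an amount $m\gtrsim gT_w$, and an $R$-net $H$ with $R\asymp r$, determined by the PU states in the window, with the following properties.

1. The origin lies in an infinite component of $H$ with probability $\theta_H\gtrsim\alpha_1(r)$.
2. For every self-avoiding path of $H$ from $u$ to $v$, an amount $m$ can be moved from $u$ to $v$ within the window, using offered usable links within distance $2R$ of the path. Each link carries at most 1 per offer. Levels at sites other than $u,v$ stay in $[-L,L]$ and end at 0. Levels at $u,v$ stay in $[-L-m,L+m]$.

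*Proof:* Let $r_0$ be a large constant, determined by Special Case III.

**Special Case I - Single-Relay Storage:** Suppose $r\le r_0$, and either $p<1/2$ or $r=\ell$. Then $g\lesssim L/\tau$.

Let the window consist of $J$ blocks of $(\chi+1)\tau$ slots. Let $H$ contain the links that are usable throughout the last $\chi\tau$ slots of some block. By (2), a link is missing with probability at most $(1-c_1^2)^J$. For a large constant $J$, the graph $H$ is a 1-net, and (G1) gives $\theta_H\gtrsim1$. Each link of a path sends $m=L$ units during $\tau$ frames in which it is usable. This proves item 2.

**Special Case II - Persistent Paths:** Suppose $p>1/2$ and $\xi(p)<\ell$, and put $\Delta=p-1/2\ge\varepsilon$.

If $\tau\Delta<2\chi N$, then (5) shows that $V$, hence $r$, and hence $\tau$ are bounded. The preceding construction then applies.

Otherwise, take $T_w=\chi$, and let $H$ be induced by the sites that are free throughout the frame. By (1), their density lies in $[1/2+\Delta/2,p]$, so its correlation length is $\asymp r$. By (P3), $H$ is an $R$-net for a constant multiple $R$ of $r$, and $\theta_H\asymp\alpha_1(r)$. Each link of a path sends $m=1$.

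**Special Case III - Tanks and Bridges:** In the remaining case, $r>r_0$ and either $p<1/2$ or $r=\ell$. Thus $g\asymp h$.

Put $\sigma=\lceil\tau\varepsilon\rceil$. The window contains two phases of $\chi\sigma$ slots, whose starting times differ by $K_1\sigma$. Here $K_1\ge\chi$ is a constant integer, so $T_w\asymp\tau\varepsilon$. For large $r_0$, we have $K_1\sigma\le\tau$.

Let $\omega^-$ contain the sites free throughout both phases, and $\omega^+$ those free throughout at least one. By (1),

$$p^+\ge p+(c_0K_1-2N\chi)\frac\sigma\tau,\qquad p^-\le p-c_0K_1\frac\sigma\tau,\qquad |p^\pm-p|\le N(K_1+\chi)\frac\sigma\tau .$$

By (5), a large enough $K_1$ gives (9). Lemma 6 and symmetry show that the graph $H$ of Section IV-C is an $R$-net. By (G1), with probability at least $1/2$ a given square meets a tank of an infinite component. Translation invariance then gives $\theta_H\gtrsim\delta V/R^2\gtrsim\alpha_1(r)$.

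Given a path from $u$ to $v$, erase loops from the sequence of tanks that it visits. This leaves distinct tanks $U_1,\dots,U_j$, consecutive ones being adjacent to a common bridge. Put $U_0=\{u\}$ and $U_{j+1}=\{v\}$. The site $u$ lies in $U_1$ or is a bridge adjacent to it, and likewise for $v$ and $U_j$.

For $0\le i\le j$, take $m$ units uniformly from $U_i$ and spread them uniformly over $U_{i+1}$. Use a spanning tree of these two sets, together with their connecting bridge if needed. The tree contains at most one bridge, so it is usable throughout one of the phases. Perform the transfer in equal parts during the $\sigma$ frames of that phase.

A transfer loads each link by at most $m/\sigma$ per offer. At all times, it changes the level of a site other than $u,v$ by at most $m/(\delta V)+6m/\sigma$. At $u$ and $v$ there is an additional term of at most $m$. Each site takes part in $O(1)$ transfers, and the net effects cancel except at $u$ and $v$.

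Take $m=cLV$. Since $m/\sigma\le ch$ and $h\lesssim1$, a small constant $c$ gives item 2. Moreover, $m/T_w\asymp h\asymp g$. ∎

**Wide Region:** In each window where (G3) holds, add the flows of Lemma 7 along its paths and multiply by a small constant. Restrict the result to the region, with the terminal columns supplying or absorbing fluid. This is a fluid schedule of value $\gtrsim mn/R$ that returns every level to zero. The PU process is mixing in time, so the ergodic theorem and Lemma 2 give the rate $cmn/(RT_w)\gtrsim ng/r$.

**Single Pair:** The two terminals are seldom connected to infinity in the same window, so we also store fluid between windows. Take a group of $J$ windows. For large $J$, with probability at least $3/4$, each of $0$ and $D$ lies in an infinite component in at least $\theta_HJ/2$ windows. Match $\lfloor\theta_HJ/2\rfloor$ such windows $w$ for $0$ with such windows $w'$ for $D$.

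By (G2), the component of $0$ in window $w$ contains circuits around arbitrarily large boxes. The component of $D$ in window $w'$ meets all the large ones. The two components thus share infinitely many sites. For each matched pair, choose a set $Z$ of $\lceil m/L\rceil$ shared relays, using disjoint sets for different pairs.

For $z\in Z$, move $m$ units from $0$ to $z$ in window $w$, and from $z$ to $D$ in window $w'$. Average these flows over $z$. Between the two windows, this shifts the level of each $z$ by $\pm m/|Z|\in[-L,L]$, with the sign depending on which window comes first. Each window carries at most two averaged flows. After multiplication by a small constant, we obtain a fluid schedule of value $\gtrsim\theta_HJm$ that returns every level to zero.

With probability at least $1/2$, such a schedule exists inside a sufficiently large fixed box. Repeat the construction in successive groups of windows. The ergodic theorem and Lemma 2 give the rate $c\theta_Hm/T_w\gtrsim g\alpha_1(r)$. Together with Theorem 1, this proves the main result.

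*Theorem 2:* Consider the model of Section II with $1\le L\le\infty$, $\tau\ge1$ and $p\in[p_0,1-p_0]$, and the long-packet capacities of Section IV-A. Define $r$ and $g$ by (4). For all sufficiently large $\|D\|$ and $n$ (depending on the parameters),

$$\lambda^*(D)\asymp g\,\alpha_1(r),\qquad \phi^*(n)\asymp\frac gr . \tag{10}$$

The constants depend only on $N$, $p_0$ and $\chi$. The CBDF protocol attains both orders.

*Remark 2:* The graph in Lemma 2 has an integral maximum flow. If PU activity is known in advance, plain forwarding therefore attains (10) without coding and for any packet length.

## V. ANALYSIS OF PATH-LOSS GAIN AND BUFFER GAIN

### A. Analysis of Path-loss Gain

Put $b=L/\tau$ and $\Delta=p-1/2$. By (P1), $\varepsilon(s)=s^{-3/4+o(1)}$ and $s^2\alpha_1(s)/\varepsilon(s)=s^{127/48+o(1)}$. Hence $\xi(p)=|\Delta|^{-4/3+o(1)}$ as $\Delta\to0$, and $\ell=b^{-48/127+o(1)}$ as $b\to0$. Substitution in (10) gives three regimes.

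*Property 2:* Under the assumptions of Theorem 2, as $r\to\infty$:

| Regime | $\lambda^*$ | $\phi^*$ |
|---|---|---|
| $\Delta>0$, $\xi(p)\le\ell$ | $\Delta^{5/36+o(1)}$ | $\Delta^{4/3+o(1)}$ |
| $\ell\le\xi(p)$ | $b^{5/127+o(1)}$ | $b^{48/127+o(1)}$ |
| $\Delta<0$, $\xi(p)\le\ell$ | $b\,(-\Delta)^{-61/18+o(1)}$ | $b\,(-\Delta)^{-79/36+o(1)}$ |

The regimes meet at $|\Delta|=b^{36/127+o(1)}$.

The first row agrees with the classical static exponents [9], [12], [15]. The other two rows arise from storage and have no static counterpart.

Shorter hops reduce $N$ and so raise $p$. When $L\ll\tau$, moving $N$ below $\ln2/\ln(1/\pi_0)$ raises the capacity from order $L/\tau$ to order one. Property 2 also gives an exchange rate between the two gains of [1]. At $p=1/2$, buffers of $b\tau$ packets give the same order of capacity as persistent paths alone give at availability $1/2+b^{36/127+o(1)}$.

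### B. Analysis of Buffer Gain

Let $\Gamma_\lambda$ and $\Gamma_\phi$ be the ratios of the capacities with $L=\infty$ to those with $L=1$. By Theorem 2, the capacities with $L=\infty$ are $\Theta(1)$.

*Property 3:* Under the assumptions of Theorem 2, fix $p$ and let $\tau\to\infty$. Then

$$(\Gamma_\lambda,\Gamma_\phi)=\begin{cases}\big(\Theta(1),\ \Theta(1)\big),&p>1/2,\\ \big(\tau^{5/127+o(1)},\ \tau^{48/127+o(1)}\big),&p=1/2,\\ \big(\Theta(\tau),\ \Theta(\tau)\big),&p<1/2.\end{cases}$$

For fixed $p>1/2$, one packet per relay achieves a constant fraction of the unlimited-buffer capacity, however long the bursts are. For $p\le1/2$, a buffer of order $\tau$ is both necessary and sufficient for a constant fraction.

## VI. CONCLUSION

We have determined, up to constants, the long-packet capacity of a triangular mesh of half-duplex buffered relays under Markov PU activity. The buffer gain is bounded above the percolation threshold, linear in the burst length below it, and an explicit power of the burst length at the threshold. Our proof uses arm exponents of the triangular lattice and does not cover randomly placed relays or PUs. It also does not address end-to-end delay, or whether forwarding with neither coding nor forecasts attains the same law.
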